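# Weight Reconstruction by a Single Node in Belief Propagation for b-Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed belief propagation for bipartite $b$-matching has been described as privacy protecting, because each processor holds only its own weights and receives only scalars. We ask what a processor can learn if it is free to choose the scalars it sends. We consider complete bipartite graphs with $n$ nodes on each side, a common degree $b$, exact arithmetic, and integer weights in $[0,W]$ without ties. For every $1\le b\le n-1$, we show that one such node can recover the weights of all other nodes on its side, up to their names and one additive constant each, provided the network keeps running. This takes $\mathrm{poly}(n)\,(W/\varepsilon)\log(nW)$ rounds, where $\varepsilon$ is an optimality gap. For $b\le n/2$, a coalition of $b$ nodes needs only $O(bn^2\log(nW))$ rounds. For $b<n/2$ this coalition size is a sharp threshold: in the worst case, smaller coalitions need a number of rounds that grows linearly in $W/\varepsilon$.

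## 1 INTRODUCTION

This article studies how much information is carried by the messages of belief propagation for $b$-matching. In the system of Jebara and Huang [9], every buyer and every seller in a market may run its own processor. A processor stores the weights of its own edges and exchanges one scalar per round with each neighbor. The method is presented as protecting privacy and as letting each processor stay ignorant of the others' matches [9, paragraph 0068 and claim 53]. No adversary is specified there. Since the intended users are competing bidders, we ask what one of them can find out by sending messages of its own choosing.

One might expect it to find out little. A buyer never communicates with a rival. From each seller it hears a single order statistic of the rivals' messages, and its own message can shift such a statistic by only one position. Moreover, most edges are far from any good matching, and max-product updates appear to discard their weights.

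We show that these weights leak too. By symmetry we may assume $b\le n/2$. Under the assumptions on ties and gaps in Section 2, we prove three results.

1. For $b\ge2$, one buyer can recover every rival's weight vector, up to names and additive constants, in $O(b^4n^7(W/\varepsilon)\log(nW))$ rounds.
2. A coalition of $b$ buyers can do so in $O(bn^2\log(nW))$ rounds. This also settles the case of one buyer when $b=1$.
3. For $b<n/2$ and $\varepsilon\ge n^3$, fewer than $b$ buyers need at least $W/(64bn^5\varepsilon)$ rounds in the worst case.

The first attack uses the convergence of belief propagation. As the algorithm converges, the messages on matched and unmatched edges move apart. A message placed between the two groups then determines the order statistic alone.

### 1.1 PREVIOUS WORK

Convergence of max-product in pseudo-polynomial time was proved for the assignment problem by Bayati, Shah and Sharma [3], and for $b$-matching by Huang and Jebara [8] and Bayati et al. [2]. The first part of our Lemma 2 is a version of those results, proved with dual variables in the spirit of [2].

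Kearns, Tan and Wortman [10] observe that belief propagation reveals more than a party's own output, and they give cryptographically private versions. Tassa, Grinshpoun and Zivan [13] do the same for Max-Sum. These papers are concerned with preventing leakage. We are not aware of an earlier reconstruction theorem for max-product matching.

Reconstruction attacks are known for other distributed algorithms. El Mrini, Cyffers and Bellet [5] recover inputs of non-neighbors in gossip averaging. Their attackers are passive, and each observation is a known linear form in the inputs. Here the observations are nested order statistics, and the attacker does not know which weights produced them. Fahrenkrog-Petersen et al. [6] show that malicious agents on one side of a stable marriage protocol can learn the preferences of the opposite side. Our attacker is a single node, and it has no contact with its targets.

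Goldberg, Lock and Marmolejo-Cossío [7] learn a list of unit-demand bids from an oracle that returns aggregate demand at chosen prices. Section 4.1 follows their plan of finding one vector at a time by coordinatewise binary search. Our coalition cannot observe aggregate demand, however, and for $b\ge2$ a single buyer cannot even set prices freely. To expose a new vector we use a transportation problem. For $b=1$ this is a variant of the construction of a tropical hyperplane through given points [12].

### 1.2 OUTLINE

Section 2 describes the model. Section 3 constructs the attack by one buyer. Section 4 gives the upper and lower bounds for coalitions, and Section 5 discusses limitations.

## 2 MESSAGE PASSING MODEL

There are sellers $i\in\{1,\dots,n\}$ and buyers $k\in\{0,\dots,n-1\}$, and each must be matched to exactly $b$ nodes on the other side. Edge $(i,k)$ has an integer weight $w_{ik}\in[0,W]$, where $W\ge1$ is an integer. The vector $(w_{ik})_i$ is the *column* of buyer $k$. We write $\max^{(b)}$ and $\min^{(b)}$ for the $b$-th largest and $b$-th smallest entries of a list.

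In each round the buyers send *bids* $y_{ki}$, and the sellers reply with *prices*

$$p_{ik}=\max\nolimits^{(b)}\{y_{k'i}:k'\ne k\}.\tag{1}$$

The first bids are $y_{ki}=w_{ik}/2$. Later bids are computed from the previous round's prices by

$$y_{ki}=\min\nolimits^{(b)}\{p_{jk}+w_{ik}-w_{jk}:j\ne i\}.\tag{2}$$

This is the scalar update of [8, 9] for the weight matrix $A=w/2$, with the two sides updating alternately and the messages $\mu$ initialized to $1$. The change of variables is $y_{ki}=A_{ik}+\ln\mu_{k\to i}$ and $p_{ik}=A_{ik}-\ln\mu_{i\to k}$.

The substitution $(w,y,p,b)\mapsto(W-w,\;W/2-y,\;W/2-p,\;n-b)$ preserves both updates and the initial bids. **We therefore assume $n\ge2b$ throughout.** For larger $b$, all definitions and results are applied to the transformed instance.

### 2.1 ATTACKERS

A *coalition* is a set of buyers that includes buyer $0$. Its members may send arbitrary bids, and they share the prices they receive. They know $n$, $b$, $W$ and their own columns. All sellers and all other buyers are *honest*: they follow (1) and (2) exactly for as long as the attack lasts.

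A coalition *reconstructs the weights* if it outputs the list of honest columns in some order, each up to an additive constant. The order cannot be determined, since permuting the honest buyers changes no price that the coalition receives. The constants cancel in (2) and do not affect which matchings are optimal. Reconstruction therefore also reveals the optimal $b$-matching, up to the names of the honest buyers.

### 2.2 TIES AND GAPS

A *tie of length $r\ge 2$* consists of distinct sellers $i_1,\dots,i_r$ and buyers $k_1,\dots,k_r$, not all equal, such that

$$\sum_{s=1}^r\left(w_{i_sk_s}-w_{i_{s+1}k_s}\right)=0,\qquad i_{r+1}=i_1.$$

A tie is *short* if $r\le4$. The weights are *tie-free* if they have no ties at all.

For a set $S$ of $b$ sellers, let $M(S)$ be a best $b$-matching among those in which buyer $0$ receives $S$. Let $M_k(S)$ be the set of sellers that it gives to buyer $k$. Two $b$-sets are *neighbors* if they differ by replacing one seller.

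For $b\ge2$ we fix a family $\mathcal S$ of $b$-sets as follows. For each pair of sellers, choose two *base sets* whose intersection is exactly that pair (they coincide if $b=2$). Let $\mathcal S$ consist of the base sets and their neighbors, so that $|\mathcal S|\le bn^3$. The weights have *gap $\varepsilon$* if, for every $S\in\mathcal S$, the matching $M(S)$ is better by at least $\varepsilon$ than any other matching that gives $S$ to buyer $0$. We take $\varepsilon$ to be an integer in $[1,W]$.

Adding small random values to the weights, as suggested in [9] for breaking ties, secures these conditions. The proof is the usual isolation argument [4, 11].

**Lemma 1.** *Suppose that every weight, with at most one exception, is a fixed integer plus an independent uniform element of $\{0,\dots,\delta\}$. A tie exists with probability at most $n^{2n+1}/\delta$, and a short tie with probability at most $3n^8/\delta$. For $b\ge 2$, the weights fail to have gap $\varepsilon$ with probability at most $2bn^5\varepsilon/\delta$.*

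*Proof.* There are at most $n^{2r}$ candidate ties of length $r$. Each has at least four weights with coefficient $\pm1$, so it holds with probability at most $1/\delta$.

If the gap fails at $S$, the two best matchings differ on some edge $e$ of random weight. The best values with and without $e$ then differ by less than $\varepsilon$. Given the other weights, this difference is $w_e$ plus a constant, so the event has probability at most $2\varepsilon/\delta$. Summing over $S$ and $e$ gives the last bound. ∎

We also use standard facts about transportation problems [1]. Consider maximizing $\sum w_{ik}x_{ik}$ over matrices with entries in $[0,1]$ and prescribed row and column sums. Every optimal $x$ has dual variables $q_i,\lambda_k$ with

$$x_{ik}>0\ \Rightarrow\ w_{ik}\ge q_i+\lambda_k,\qquad x_{ik}<1\ \Rightarrow\ w_{ik}\le q_i+\lambda_k.\tag{3}$$

They can be chosen so that $w_{ik}=q_i+\lambda_k$ on all edges of some spanning tree. If the problem is feasible and the sums are integers, it has an integral optimum.

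## 3 RECONSTRUCTION BY ONE BUYER

In this section $b\ge2$, and buyer $0$ attacks alone. The weights have no short ties and have gap $\varepsilon$, which the attacker knows. When $S$ is fixed we write $M_k$ for $M_k(S)$. A seller in $S$ is matched to $b-1$ honest buyers, and any other seller to $b$.

### 3.1 SEPARATING THE BIDS

We call the honest bids *separated for $S$* if they lie in $[3W,7W]$ on the edges of $M(S)$ and in $[-7W,-3W]$ on all other edges. The attacker can bring this about without knowing $M(S)$.

**Lemma 2.** *Let $S\in\mathcal S$, and suppose the current honest bids lie in $[-8W,8W]$. Let the attacker bid $5W$ on $S$ and $-5W$ elsewhere for $\lceil13nW/\varepsilon\rceil+2$ rounds. Then the next honest bids are separated for $S$.*

*Proof.* Put $\gamma=\varepsilon/(2n)$. Decrease the weight of each matched honest edge by $\gamma$, and increase that of each unmatched honest edge by $\gamma$. A simple alternating cycle has at most $2n$ edges, so $M(S)$ stays optimal. By (3) there are $q,\lambda$ such that, for honest $k$,

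$$w_{ik}-q_i-\lambda_k\ge\gamma\ \text{ if }i\in M_k,\qquad w_{ik}-q_i-\lambda_k\le-\gamma\ \text{ if }i\notin M_k.\tag{4}$$

If some honest buyer has $i$ but not $j$, then (4) gives $q_i-q_j\le W$. Otherwise, take an honest $k$ that has $i$ and an honest $k'$ that lacks $j$. Since $k$ has $j$, we have $M_k\ne M_{k'}$, and some seller $h$ lies in $M_{k'}\setminus M_k$. Then $q_i-q_h\le W$ and $q_h-q_j\le W$. After shifting $q$ and $\lambda$ in opposite directions, we may thus assume $|q_i|\le W$.

Let the *margin* of a bid be $y_{ki}-q_i$ if $i\in M_k$, and $q_i-y_{ki}$ otherwise. Suppose all bids in a round have margin at least $\sigma$, which may be negative. By (1), $p_{jk}\le q_j-\sigma$ for $j\in M_k$, and $p_{jk}\ge q_j+\sigma$ for $j\notin M_k$.

Let $k$ be honest and $i\in M_k$. The list in (2) involves only $b-1$ sellers of $M_k$, so the next bid satisfies

$$y_{ki}\ \ge\ \min_{j\notin M_k}\,(p_{jk}+w_{ik}-w_{jk})\ \ge\ q_i+\sigma+2\gamma.$$

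For $i\notin M_k$, the next bid is at most the largest entry with $j\in M_k$, and hence at most $q_i-\sigma-2\gamma$.

The attacker's margins are always at least $4W$, and the honest margins start at $-9W$ or more. After $\lceil13nW/\varepsilon\rceil$ rounds all margins are therefore at least $4W$, and they remain so. From then on, matched bids are at least $3W$ and unmatched bids are at most $-3W$.

Two more rounds bound the size of the bids. Consider an honest buyer with $M_k\ne S$. It sees prices of at most $5W$ at the $b+1$ or more sellers of $S\cup M_k$. It sees prices below $-5W$ only in $S\cap M_k$, which has at most $b-1$ sellers. So all its subsequent bids lie in $[-6W,6W]$.

Each price seen by an honest buyer with $M_k=S$ equals a bid made by a buyer of the previous kind. One round later, its bids lie in $[-7W,7W]$. ∎

A *probe* consists of separating the bids for $S$ and then bidding a vector $m\in[-3W,3W]^n$ for one round. By (1), an honest buyer $k$ then sees

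$$p_{jk}\le-3W\ \text{ for } j\in S\cap M_k,\qquad p_{jk}=m_j\ \text{ for } j\in S\,\triangle\,M_k,\qquad p_{jk}\ge3W\ \text{ otherwise.}\tag{5}$$

So the attacker controls the prices seen by $k$ on the set $S\,\triangle\,M_k$, although it does not know this set. The next honest bids lie in $[-8W,8W]$, so another probe can start at once.

The attacker reads the result at a seller $x$ in the next round. Put $B=W+\frac12$, and let $[\,\cdot\,]$ denote truncation to the interval $[-B,B]$. Define

$$\phi_{kj}=[\,p_{jk}+w_{xk}-w_{jk}\,],\qquad Y_k=\min\nolimits^{(b)}\{\phi_{kj}:j\ne x\},\qquad g=\max\nolimits^{(b)}\{Y_k:k\ne0\}.$$

Truncation commutes with order statistics. Hence $Y_k$ is the truncated bid of $k$ on $x$, and $g$ is the truncated price that $x$ sends to the attacker.

Put $H=2W+\frac12$. Then $\phi_{kj}=B$ whenever $p_{jk}\ge H$, and $\phi_{kj}=-B$ whenever $p_{jk}\le-H$. By (5), for fixed $S$ and $x$, all these quantities depend only on $m$.

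### 3.2 SCANNING FOR DIFFERENCES

A *scan* is specified by a set $S\in\mathcal S$, distinct sellers $x,a\in S$, and distinct sellers $f,h\notin S$. It uses a grid of probe vectors $m(\alpha,\tau)$, with $0\le\alpha\le b-2$ and $0\le\tau\le T=2H(n-b-1)$:

- We always set $m_a=0$ and $m_x=m_h=-H$.
- In a fixed order of $S\setminus\{x,a\}$, the first $\alpha$ sellers get $-H$ and the rest get $H$.
- The sellers outside $S\cup\{h\}$ start at $-H$. One after another, beginning with $f$, they are raised to $H$ in unit steps. The index $\tau$ counts these steps.

The attacker *records* $(x,a,v)$ for every integer value $v$ that $g$ takes on the grid. Every term $\phi_{kj}$ lies in $\mathbb Z+\frac12$, except that $\phi_{ka}=w_{xk}-w_{ak}$ when $a\notin M_k$. Each record therefore satisfies $v=w_{xk}-w_{ak}$ for some honest $k$. This buyer is unique because there are no ties of length two, and we call it the *owner* of the record. Let $\Gamma_k$ be the graph on the sellers that has an edge $xa$ for each record owned by $k$, over all scans.

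The grid need not be probed in full. Fix $\alpha$ and let $\tau$ vary continuously. Then $g$ is continuous and piecewise linear, with slopes $0$ and $1$. It can be flat only at $\pm B$ or at one of the $n-1$ values $w_{xk}-w_{ak}$, so it has $O(n)$ breakpoints. It is linear on an interval exactly when it increases by zero or by the length of the interval. Bisecting only the nonlinear intervals determines $g$ at all integers $\tau$ with $O(n\log(nW))$ probes.

We call $S$ *informative* for an honest buyer $k$ if one of the following holds.

- **(I)** $S\cap M_k$ is neither empty nor all of $S$.
- **(II)** $S\cap M_k$ is empty, and there are $x\in S$ and $f\in M_k$ such that $w_{xk}-w_{fk}>w_{xk'}-w_{fk'}$ for every other honest $k'$ with $f\in M_{k'}$ and $x\notin M_{k'}$.

**Lemma 3.** *If $S\in\mathcal S$ is informative for $k$, then any two sellers of $S$ are joined in $\Gamma_k$ by a path of length at most two inside $S$.*

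*Proof.* In case (I), take any $x\in S\cap M_k$ and $a\in S\setminus M_k$. Choose $h\in M_k\setminus S$ and $f\notin S\cup\{h\}$. In case (II), take the given $x$ and $f$, any $a\in S\setminus\{x\}$, and $h\in M_k\setminus\{f\}$. In either case it suffices to show that the resulting scan records $v=w_{xk}-w_{ak}$.

At the probe $m(\alpha,\tau)$, define

$$c(\alpha,\tau)=\#\{j\ne x:\phi_{kj}<v\},\qquad N(\alpha,\tau)=\#\{k'\ne0:Y_{k'}>v\}.$$

Since $\phi_{ka}=v$, the equality $c=b-1$ implies $Y_k=v$. If also $N=b-1$, then $g=v$. We find a grid point with both properties.

*Single steps.* Increasing $\alpha$ lowers one coordinate of $m$. This raises $c$ by $0$ or $1$ and does not raise $N$. Increasing $\tau$ raises one coordinate $m_j$ from some $s$ to $s+1$, which lowers $c$ by $0$ or $1$. If $Y_{k'}$ passes from at most $v$ to more than $v$ in this step, then so does $\phi_{k'j}$. That forces $w_{xk'}-w_{jk'}=v-s-\frac12$, which holds for at most one $k'$. So $N$ rises by at most one.

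*The start.* We find $\tau_0$ with $c(0,\tau_0)=b-1$ and $N(0,\tau_0)\le b-1$. At $m(0,0)$, every honest $k'$ has $\phi_{k'j}=-B$ for all $j\in M_{k'}\setminus\{x\}$, and $\phi_{k'j}=B$ for all $j\notin M_{k'}\cup\{x,a\}$.

In case (I), take $\tau_0=0$. Then $c=b-1$, and every honest buyer not matched to $x$ has $Y_{k'}=-B$.

In case (II), we have $c(0,0)=b$. Take the step $\tau_0$ at which $m_f=w_{fk}-w_{ak}+\frac12$. Then $\phi_{kf}=v+\frac12$, so $c=b-1$ and $Y_k=v$. Let $k'\ne k$ be honest and not matched to $x$. Its terms on $M_{k'}\setminus\{f\}$ equal $-B$. If $f\in M_{k'}$, then (II) and integrality give $\phi_{k'f}\le v-\frac12$. Hence $Y_{k'}<v$.

In both cases only the $b-1$ honest buyers matched to $x$ can contribute to $N(0,\tau_0)$.

*The path.* For $\tau\ge\tau_0$ we have $c(0,\tau)\le b-1$. We also have $c(b-2,\tau)\ge b-1$, because at that point $\phi_{kj}=-B$ for $j=h$ and for all $j\in S\setminus\{x,a\}$. Let $\alpha(\tau)$ be the least $\alpha$ with $c(\alpha,\tau)\ge b-1$. Then $c(\alpha(\tau),\tau)=b-1$, and $\alpha(\tau)$ is nondecreasing. Consequently

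$$N(\alpha(\tau+1),\tau+1)\ \le\ N(\alpha(\tau),\tau+1)\ \le\ N(\alpha(\tau),\tau)+1.$$

*The end.* At $\tau=T$, an honest buyer $k'$ not matched to $h$ has $\phi_{k'j}=B$ for every $j\notin S$. Only $b-1$ terms remain, so $Y_{k'}=B>v$. There are $n-1-b\ge b-1$ such buyers.

Along the path, $N$ starts at or below $b-1$, ends at or above $b-1$, and never rises by more than one. It therefore equals $b-1$ at some point. ∎

### 3.3 FINDING INFORMATIVE SETS

A buyer may respond to $S$ by copying it or by avoiding it, and $S$ may then be uninformative. We show that the buyer cannot stay hidden at the neighboring sets as well.

**Lemma 4.** *Let $S$ and $S'=S-j+u$ be neighbors in $\mathcal S$, and let $k$ be honest.*

*(a) If $j\in M_k(S)$, then $j\in M_k(S')$.*

*(b) If $M_k(S')\setminus M_k(S)$ contains a seller of $S$, then $S$ is informative for $k$.*

*Proof.* Consider honest edges only. Direct those of $M(S')\setminus M(S)$ from seller to buyer, and those of $M(S)\setminus M(S')$ from buyer to seller. This digraph decomposes into a simple path from $j$ to $u$ and directed cycles. Switching a cycle would change the weights of $M(S)$ and $M(S')$ by opposite amounts, which is impossible since both optima are unique. So the digraph is a simple path. No arc enters $j$, which proves (a).

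For (b), suppose $k$ gains $x\in S$, and let $f$ be the seller it loses. If $M_k(S)$ meets $S$, then (I) holds.

Otherwise, let $k'\ne k$ be an honest buyer that has $f$ but not $x$ in $M(S)$. As the path is simple, only $k$ gains $x$ and only $k$ loses $f$. Thus $k'$ still has $f$ but not $x$ in $M(S')$. Exchanging $x$ and $f$ between $k$ and $k'$ in $M(S')$ is feasible and strictly worse. This gives $w_{xk}+w_{fk'}>w_{fk}+w_{xk'}$, which is (II). ∎

**Lemma 5.** *For every honest $k$ and all distinct sellers $x,x',z$, the graph $\Gamma_k$ has a path of length at most two from $x$ to $x'$ that avoids $z$.*

*Proof.* One of the two base sets for $\{x,x'\}$ avoids $z$. Call it $S$. If $S$ is informative for $k$, we apply Lemma 3.

Suppose it is not, so that $M_k(S)$ either equals $S$ or is disjoint from it. We find $u\notin S\cup\{z\}$ such that $S'=S-j+u$ is informative for every $j\in S$.

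If $M_k(S)=S$, take any $u\notin S\cup\{z\}$. By Lemma 4(a), $M_k(S')$ contains $j$, so it differs from $S'$. If it meets $S'$, then (I) holds for $S'$. If not, $k$ gains a seller of $S-j\subset S'$ in passing from $S'$ to $S$. Lemma 4(b) then applies with the two sets interchanged.

If $M_k(S)\cap S=\emptyset$, take $u\in M_k(S)\setminus\{z\}$. If $u\notin M_k(S')$, then $k$ gains $u\in S'$ in passing from $S'$ to $S$, and Lemma 4(b) applies in the same way. Now suppose $u\in M_k(S')$. Since $S$ is uninformative, Lemma 4(b) shows that $M_k(S')$ contains no seller of $S$. So $M_k(S')\cap S'=\{u\}$, and (I) holds for $S'$.

For $b\ge3$, choose $j\in S\setminus\{x,x'\}$ and apply Lemma 3 to $S'$. For $b=2$, both $\{x,u\}$ and $\{x',u\}$ are informative, which gives the path $x,u,x'$. ∎

### 3.4 ASSEMBLING THE COLUMNS

The attacker does not know the owners of its records. It regards each record $(x,a,v)$ as an edge with value $v$ from $x$ to $a$ and value $-v$ from $a$ to $x$, and it discards duplicates. It *links* two edges if they lie on a common simple cycle of length three or four whose values sum to zero.

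**Theorem 1.** *Let $2\le b\le n/2$, and suppose the weights have no short ties and have a known gap $\varepsilon$. Then a single buyer can deterministically reconstruct the weights in*

$$O\!\left(b^4n^7\,\frac W\varepsilon\,\log(nW)\right)$$

*rounds. All its bids are multiples of $\frac12$ in $[-5W,5W]$.*

*Proof.* A zero-sum cycle of length three or four with more than one owner would be a short tie. So linked edges have the same owner.

Conversely, let $zx$ and $zx'$ be distinct edges of $\Gamma_k$. By Lemma 5 they lie on a cycle of length three or four in $\Gamma_k$. Its values telescope to zero, so the two edges are linked.

Lemma 5 also shows that $\Gamma_k$ is connected and spans all sellers. The classes generated by linking are therefore exactly the edge sets of the graphs $\Gamma_k$. Adding values along paths in $\Gamma_k$ gives column $k$ up to a constant.

There are at most $|\mathcal S|\,b^2n^2\le b^3n^5$ scans. Each uses $O(bn\log(nW))$ probes, and by Lemma 2 each probe takes $O(nW/\varepsilon)$ rounds. ∎

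## 4 COALITIONS

The factor $W/\varepsilon$ in Theorem 1 is the time spent waiting for the bids to separate. We now determine how many buyers are needed to avoid this wait.

### 4.1 RECONSTRUCTION BY b BUYERS

Let the coalition have $b\ge1$ members. For a vector $\pi$, let $y_{ki}(\pi)$ be the bid (2) of buyer $k$ at the prices $p_{jk}=\pi_j$. A *query* at $\pi$ returns, for each seller $i$, the $b$ largest values of $y_{ki}(\pi)$ over the $n-b$ honest buyers, without their names.

A query can be carried out in $2b$ rounds. The coalition always knows a bound on the honest bids, because (1) and (2) increase the largest absolute bid by at most $W$. For each rank $r=1,\dots,b$, it spends two rounds:

- In the first, all members bid $\pi_i+C$ on each seller $i$, with $C$ so large that these bids exceed every honest bid. Every honest buyer sees the prices $\pi+C$, so its next bids are $y_{ki}(\pi)+C$.
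- In the second, $b-r$ members other than buyer $0$ bid above all honest bids, and the other $r-1$ bid below them. Buyer $0$ then receives the $r$-th largest honest bid from each seller.

Call $\pi_i-w_{ik}$ the *cost* of $i$ to $k$, and say that $k$ *wants* $i$ if $y_{ki}(\pi)>\pi_i$. This holds exactly when fewer than $b$ other sellers cost $k$ at most as much as $i$ does. A buyer wants at most $b$ sellers, and lowering other prices never makes it start wanting $i$.

**Theorem 2.** *Let $1\le b\le n/2$, and suppose the weights are tie-free. Then a coalition of $b$ buyers can deterministically reconstruct the weights in $O(bn^2\log(nW))$ rounds.*

*Proof.* Let $K$ be the set of honest buyers whose columns have been found, with $|K|<n-b$. We find one more column using $O(n\log(nW))$ queries.

*Step 1: exposing an unknown buyer.* If $K$ is empty, put $\pi_i=i(W+1)$. Otherwise, solve the transportation problem on the known columns in which each column sums to $b$ and each row sums to $|K|b/n$. Let $\pi$ be the sellers' dual variables in (3), chosen tight on a spanning tree and shifted so that $\pi_1=0$. Then $\pi$ is integral and $|\pi_i|\le nW$.

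Suppose $k\in K$ and $x_{ik}<1$. At least $b$ other sellers $j$ have $x_{jk}>0$, and by (3) they cost $k$ no more than $i$ does. So $k$ does not want $i$. Each seller is therefore wanted by at most $|K|b/n<b$ known buyers.

For an unknown buyer, all costs are distinct. This is clear if $K$ is empty. Otherwise, two equal costs would close a path of the spanning tree into a tie. Hence some seller $i$ is wanted by an unknown buyer.

The coalition can compute how many known buyers want $i$, and this number is below $b$. By counting the returned bids above $\pi_i$, it can test with one query whether an unknown buyer wants $i$. It thus finds such an $i$. The test remains valid when other prices are lowered.

*Step 2: finding most of a column.* For each $j\ne i$ in turn with $\pi_j>\pi_i-W$, use binary search to lower $\pi_j$ to the least integer, not below $\pi_i-W$, at which the test still succeeds. Let $k$ be an unknown buyer that wants $i$ at the final prices. It also wanted $i$ after each earlier stage.

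Let $J=\{j\ne i:\pi_j\le\pi_i-W\}$. Every seller in $J$ costs $k$ at most as much as $i$, so $|J|\le b-1$.

For $j\notin J\cup\{i\}$, lowering $\pi_j$ by one more unit at its stage would have made the test fail. So $j$ costs $k$ exactly one more than $i$ does, that is, $w_{jk}-w_{ik}=\pi_j-\pi_i-1$. The coalition now knows $d_j=w_{jk}-w_{ik}$ on the complement $Q$ of $J$, and $|Q|\ge n-b+1$.

*Step 3: finding the rest.* Let $\ell\in J$, so that $b\ge2$. For any $s\in\mathbb Z+\frac12$, we decide with one query whether $s<d_\ell$. Use the prices

$$\pi_j=d_j+\frac j{4n}\quad(j\in Q),\qquad\pi_\ell=s,\qquad\pi_j=3W\quad(j\in J\setminus\{\ell\}).$$

Fix $j\in Q$. Since $|Q\setminus\{j\}|\ge b$, no seller of $J\setminus\{\ell\}$ attains the order statistic in any bid on $j$.

The bid of $k$ on $j$ is $d_j+\theta$. Here $\theta$ is the $(b-1)$-th smallest element of $\{j'/(4n):j'\in Q\setminus\{j\}\}$ if $s<d_\ell$, and the $b$-th smallest otherwise. This bid lies in $I_j=(d_j,\,d_j+\frac14]$ and reveals the answer.

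No other honest bid on $j$ lies in $I_j$. If its order statistic is attained at $\ell$, the bid belongs to $\mathbb Z+\frac12$. If it is attained at $j'\in Q$, the bid is $d_j+j'/(4n)$ plus an integer, which is nonzero because there are no ties of length two. In particular, any other honest buyer that outbids $k$ on $j$ wants $j$.

The other $n-b-1$ honest buyers want at most $b$ sellers each. So at most $n-b-1<|Q|$ sellers are wanted by $b$ or more of them. At some $j\in Q$, the bid of $k$ is therefore returned by the query, and it is recognized by lying in $I_j$. Binary search on $s$ finds $d_\ell$.

Repeating the three steps for all $n-b$ columns takes $O(n^2\log(nW))$ queries of $2b$ rounds each. ∎

### 4.2 LOWER BOUND FOR SMALLER COALITIONS

Fewer than $b$ buyers cannot push a price above all honest bids. If those bids start close together, they spread slowly, and a distant weight has no effect for a long time.

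**Theorem 3.** *Let $2\le b<n/2$, $\varepsilon\ge n^3$ and $W>64bn^5\varepsilon$, and fix a coalition of at most $b-1$ buyers. There are two weight matrices with gap $\varepsilon$ and no short ties that have different reconstructions, but for which every strategy receives the same prices in all rounds*

$$t<\frac{W}{64\,b\,n^5\,\varepsilon}.$$

*The coalition's own columns are the same in both. If $\varepsilon\ge n^{2n}$, both matrices can be taken tie-free.*

*Proof.* Put $\delta=16bn^5\varepsilon$. Choose a *special* edge $(i^*,k^*)$ with $k^*$ honest, and give it weight $\omega\in\{0,1\}$. Draw all other weights independently and uniformly from the integers in $[W-\delta,W]$. By Lemma 1, with probability at least $1/2$ the matrices for both values of $\omega$ satisfy the conditions on ties and gap. Fix such a draw.

For $j\ne i^*$, the sum of $w_{i^*k}-w_{jk}$ over honest $k$ is determined by a reconstruction and depends on $\omega$. So the two reconstructions differ.

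Number the rounds from $1$, and let $I_t=[W/2-t\delta,\ W/2+t\delta]$. Call the honest bids other than $y_{k^*i^*}$ *ordinary*. We show by induction that, in every round with $t\delta<W/4$:

- the ordinary bids and all prices lie in $I_t$ and do not depend on $\omega$;
- the special bid lies below $I_t$.

The claims about bids hold in round $1$. Suppose they hold in round $t$. The coalition's bids do not depend on $\omega$, since the earlier prices do not.

Each list in (1) contains at most $b-1$ coalition bids, and at least $(n-1)-(b-1)-1\ge b$ ordinary bids. Its $b$-th largest entry therefore lies in $I_t$ and is unaffected by the value of the special bid.

Now suppose $(t+1)\delta<W/4$. On every non-special edge, $p_{jk}-w_{jk}\le(t+1)\delta-W/2<-1$. On the special edge this quantity is positive. Each list in (2) has at least $n-2\ge b$ non-special edges $(j,k)$, so its $b$-th smallest entry is attained at one of them. The next ordinary bids thus lie in $I_{t+1}$ and do not depend on $\omega$, and the next special bid is negative. ∎

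This example also shows that the leak comes from the message passing itself. Suppose $W>bn\delta+1$. Every matching that uses the special edge is then worse on its honest edges than every matching that avoids it. For each $S$ the special edge can be avoided, by giving $k^*$ the sellers of an honest buyer not matched to $i^*$ and vice versa. So a trusted solver that returns the optimal matching reveals nothing about $\omega$, whatever columns buyer $0$ submits. The attack of Theorem 1 recovers the column containing $\omega$ up to an additive constant, and so distinguishes the two matrices.

## 5 DISCUSSION

We have shown that compressing messages to scalars does not protect the weights from a participant who chooses its own messages. Under the stated conditions on ties and gaps, one buyer can reconstruct the weights for every $1\le b\le n-1$. For $b<n/2$, exactly $b$ buyers are needed to do so in a number of rounds polynomial in $n$ and $\log W$.

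The attacks require the network to keep running. A rule that halts when all messages stop changing [9] does not prevent the attack of Section 3. The attacker can alternate between $\pm5W$ and $\pm6W$ in Lemma 2, which affects only the constants. A fixed time limit can cut an attack short, and the cryptographic protocols of [10, 13] fall outside our model.

The results have several limitations. We have not optimized the power of $n$ in Theorem 1. Theorem 2 excludes ties of every length, which Lemma 1 secures with $O(n\log n)$ random bits per weight, whereas $O(\log n)$ bits suffice for Theorem 1. Theorem 3 does not cover $n=2b$. We also leave open what can be learned on incomplete graphs, under soft degree priors, or by a node that follows the protocol and only listens.
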